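# One Frozen Feature is Sufficient to Cause Negative Transfer under Gradient Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural safeguard against negative transfer is to fit a linear probe on frozen pretrained features together with a fresh encoder. The empirical risk minimizer of this model is known to match the worst-case rate of training from scratch, up to logarithms. In practice, however, the model is trained by gradient methods. We show that the safeguard then fails, even with one frozen feature that closely approximates the target.

For encoders that learn features, including deep ReLU networks, the frozen feature can hold the encoder at its initialization. For every $k$, a target learned from scratch with $\tilde O(d)$ samples can remain unlearned with nearly $d^k$ samples, under the same penalized training and at every training time. Negative transfer occurs for tanh networks of every depth and width. For encoders in the kernel regime, we determine the exact rate under optimal early stopping. If the kernel has smoothness $s$ and the features have smoothness $b$, training can exploit target smoothness only up to $s+|b-s|$. In particular, one frozen ReLU neuron can turn a rate of $n^{-1+o(1)}$ into a rate slower than $n^{-2/3}$.

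## 1 Introduction

A method that reuses a pretrained representation should do no worse than one that ignores it. Xu, Nakada, Zhang and Li [1] proposed residual feature integration (REFINE) for this purpose. It concatenates the frozen features with a trainable encoder and fits a linear head. The resulting class contains both the linear probe and the network trained from scratch. They prove that its empirical risk minimizer matches the worst-case rates of both baselines, up to logarithms. Their experiments use gradient training, and a class that contains a good predictor need not lead gradient descent to it.

We ask whether the trained model avoids negative transfer. In general it does not, for two different reasons. An encoder that learns features finds the relevant input directions through the easy components of the target. If the probe fits those components first, the encoder loses its guide. An encoder in the kernel regime needs no guide, but early in training the probe acquires a coefficient on the frozen features. The encoder must then cancel whatever roughness those features bring.

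We make three contributions. First, we prove a lower bound for joint training of all layers on a finite sample. It covers Lipschitz encoders of any fixed depth, and it shows that one frozen feature can impose on a neural network the sample-size barrier of a kernel method. Second, we prove that the same algorithm does better once the feature is removed. This gives separations of arbitrary polynomial order, and negative transfer at every depth and width. Third, in the kernel regime we find the exact rate and the smoothness threshold below which REFINE keeps the from-scratch rate for all frozen features.

## 2 Related Work

**Guarantees against negative transfer.** Besides [1], recent work gives minimax rates for correcting a black-box predictor [2, 3] and training-risk guarantees for concatenated models [4]. Hold-out selection gives protection relative to the candidates being compared [3, 5]. These results do not describe joint gradient training, and ours do not contradict them.

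**Harm caused by training dynamics.** The closest work is by Nwemadji, Loureiro and Barbier [6]. They linearize one-pass SGD for low-rank adaptation of a single neuron and obtain an escape time proportional to $\log d$. Its prefactor can grow with the quality of pretraining, and diverges at special values for some Hermite activations. We bound the risk of deep networks on a finite sample, uniformly in time when training is penalized. The idea that one feature suppresses another appears in work on gradient starvation [7], modality competition [8] and shortcuts in the XOR model [9]. The role of low-degree components as a guide comes from the theory of information exponents [10] and staircases [11].

**Kernel and partially linear models.** Early-stopped kernel gradient descent can exploit arbitrarily high smoothness [12]. Rice [13] showed that joint fitting biases the linear coefficient of a partial spline, and Speckman [14] proposed a remedy. Our second mechanism is related to this bias, and we determine its effect on the prediction rate. Chen, Li and Lin [15] show that a rough random initial function limits the rate of a wide network. Our initial function is zero, and the loss is not monotone in roughness.

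## 3 Problem Formulation and Algorithm

We observe $n$ independent pairs with $Y=f^*(X)+\epsilon$. Here $f^*$ is bounded and $\epsilon\sim N(0,\sigma^2)$ is independent of $X$, with $\sigma>0$ fixed. The frozen representation is a bounded map $\phi$ into $\mathbb R^p$.

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the $L_2(P_X)$ norm, and $\|\cdot\|_n$ for its empirical version. The excess risk is $\mathcal E(g)=\|g-f^*\|^2$. The model and objective are

$$
g=v^\top\phi+u^\top h_\vartheta,\qquad J(v,\theta)=\tfrac12\|Y-g\|_n^2+\tfrac\mu2|\theta-\theta_0|^2,\qquad \theta=(u,\vartheta).
$$

The penalty level $\mu\ge0$ may be zero.

> **Algorithm 1 (REFINE with gradient training).**
> (a) Initialize the encoder at $\vartheta_0$ and the head at $v=0$, $u=0$.
> (b) Run gradient flow on $J$ in all trainable parameters.
> (c) Return the predictor $\hat g_t$ at time $t$.

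The from-scratch baseline $\hat g_t^{\rm sc}$ is the same algorithm with $v$ held at zero.

For nonsmooth networks, gradient flow means any Clarke subgradient trajectory. We assume that $J$ is either smooth, or locally Lipschitz and definable in an o-minimal structure, as it is for ReLU networks. Then, by [16, Lemma 5.2 and Theorem 5.8], for almost every $t$,

$$
\dot J=-|\dot v|^2-|\dot\theta|^2. \tag{1}
$$

## 4 Theoretical Analysis

### 4.1 Encoders that learn features

**Formal setup.** Let $X\sim N(0,I_d)$. The target and the features are centered, uniformly bounded functions of $U^\top X$, where $U$ has a fixed number of orthonormal columns. The number $p$ is fixed, and the eigenvalues of $\mathbb E\phi\phi^\top$ are bounded away from zero.

Let $v^*$ be the best population probe and $r=f^*-v^{*\top}\phi$ its residual. Let $P_{<k}$ be the projection onto polynomials of degree below $k$, and put $P_{\ge k}=I-P_{<k}$.

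The encoder is $h_\vartheta(x)=\Psi(Wx;\omega)\in\mathbb R^q$, with $\vartheta=(W,\omega)$ and $W\in\mathbb R^{m\times d}$. The entries of $W_0$ are independent $N(0,1/(md))$ variables, and $\omega_0$ is fixed. For $\omega,\omega'$ within distance one of $\omega_0$, we assume

$$
|\Psi(0;\omega)|\le\Lambda,\qquad |\Psi(z;\omega)-\Psi(z';\omega')|\le\Lambda|z-z'|+\Lambda(1+|z|)|\omega-\omega'|. \tag{2}
$$

ReLU networks of fixed depth satisfy (2), uniformly in their widths, if their initial weight matrices have bounded operator norms and their biases have bounded norms. Let $D$ be the dimension of $\theta$. "With high probability" means with probability tending to one as $d\to\infty$.

**Theorem 4.1 (Frozen features can switch off the encoder).** *Fix $k\ge2$, and put*

$$
R=d^{-1/2}\log^3d,\qquad \eta=\sqrt{D/n}+m^{k/2}R^{k-1}+\|P_{<k}r\|.
$$

*Suppose $\eta\le\log^{-3}d$. There are constants $c,C>0$, independent of $d,n,m,q,D$, such that the following holds with high probability. For all $\mu,t\ge0$ with $\min\{t,1/\mu\}\le c/\eta$,*

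$$
|\theta_t-\theta_0|\le R\qquad\text{and}\qquad \mathcal E(\hat g_t)\ge\|r\|^2-CR.
$$

Without a penalty, REFINE does essentially no better than the probe until time $c/\eta$. With $\mu\ge\eta/c$, it never does. The size of the residual does not enter $\eta$, except through its low-degree part.

**Proof sketch of Theorem 4.1.** The probe converges exponentially fast, before the encoder gains any useful alignment with $U$. The remaining error is almost uncorrelated with every nearby encoder. Because the model is linear in its head, the loss still available after a further time $\tau$ is about $1/(d\tau)$. By (1), the parameters then move about $d^{-1/2}$ each time $\tau$ doubles. Eventually the objective is too low to cross the barrier created by the penalty. All full proofs are in the appendices.

**Corollary 4.2 (One feature imposes the kernel barrier).** *Fix $k\ge2$ and $\varepsilon>0$. Let $f^*$ be any fixed bounded centered function of $U^\top X$ with $P_{<k}f^*\ne0$. There is a single bounded feature $\phi$, with $\|\phi-f^*\|\le\|P_{\ge k}f^*\|$, that has the following property. For every encoder satisfying (2) with $D=O(d)$, if*

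$$
d\log^7d\le n\le d^k/\log^{6k}d\qquad\text{and}\qquad\mu\ge C\sqrt{d/n},
$$

*then $\inf_{t\ge0}\mathcal E(\hat g_t)\ge\|P_{\ge k}f^*\|^2-\varepsilon$ with high probability.*

This is the barrier known for rotation-invariant kernel methods on the sphere [17]. The harmful feature becomes arbitrarily accurate as $k$ grows. The next two results show that removing the feature helps.

**Theorem 4.3 (Separation of any polynomial order).** *Let $h_w(x)=\sin(w^\top x)$ and $f^*(x)=\sin(w^{*\top}x)$, with $|w^*|=\gamma>0$ fixed. If $n\ge d\log^7d$ and $\mu\to0$, then with high probability*

$$
\mathcal E(\hat g_t^{\rm sc})\le C\Big(\mu^2+\frac{d\log n}{n}\Big)\qquad\text{for all }t\ge C\log n.
$$

For fixed $k$, we have $\|P_{\ge k}f^*\|^2\to1/2$ as $\gamma\to\infty$. Take $\gamma$ large and $\mu=C\sqrt{d/n}$. Throughout the range of Corollary 4.2, training from scratch then has risk $O(d\log n/n)$. The same training with one added feature has risk at least $0.49$ at all times. For comparison, the zero predictor has risk below $0.5$.

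**Theorem 4.4 (Every depth and width).** *Fix $L,m\ge1$ and an odd $k\ge3$. Let*

$$
\Psi(z;\omega)=\tanh\big(A_L\tanh(\cdots A_2\tanh(\sqrt m\,z))\big),\qquad\omega=(A_2,\dots,A_L),\quad A_l\in\mathbb R^{m\times m},
$$

*where $L=1$ means $\Psi(z)=\tanh(\sqrt m\,z)$. For almost every $\omega_0$, there are a bounded target and one bounded feature, both fixed functions of $x_1$, with $P_{<k}r=0$ and the following property. If $n\ge d^3$ and $\mu=o(d^{-1/2})$, then with high probability*

$$
\inf_{t:\ \min\{t,1/\mu\}\le c/\eta}\mathcal E(\hat g_t)\ \ge\ 1+\inf_{t\le C\log d}\mathcal E(\hat g_t^{\rm sc}).
$$

Here $\eta=\tilde O(1/d)$. With $\mu=d^{-3/4}$, for example, the left infimum is over all times, and no sample size $n\ge d^3$ closes the gap. Unlike in Theorem 4.3, the gap may be small relative to $\|f^*\|^2$.

### 4.2 Encoders in the kernel regime

**Formal setup.** Now $d$ is fixed, $P_X$ is arbitrary, and $n\to\infty$. The encoder branch is an element of the reproducing kernel Hilbert space $\mathcal H$ of a bounded kernel, as in the neural tangent limit [18]. We run gradient flow in $\mathbb R^p\oplus\mathcal H$ from zero, with $\mu=0$.

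Assume that the kernel's integral operator $K$ has an orthonormal eigenbasis $(\chi_j)$ of $L_2(P_X)$, with eigenvalues $\lambda_j\asymp j^{-2s/d}$ for some $s>d/2$. A function $f$ has *smoothness* $\beta$, and the features have *exact smoothness* $b$, if respectively

$$
\sum_{j>i}\langle f,\chi_j\rangle^2\lesssim i^{-2\beta/d},\qquad\quad \sum_{j>i}\langle v^\top\phi,\chi_j\rangle^2\asymp|v|^2\,i^{-2b/d}\quad\text{uniformly in }v.
$$

For Sobolev kernels on the sphere, every $\beta$-Hölder function has smoothness $\beta$. Define

$$
\mathcal R_n=\inf_{t\ge0}\mathbb E\,\mathcal E(\hat g_t),\qquad\rho_n(\beta)=n^{-2\beta/(2\beta+d)},
$$

and define $\mathcal R_n^{\rm sc}$ in the same way. If $f^*$ has smoothness $\beta>s-d/2$, the usual bound $\mathcal R_n^{\rm sc}\lesssim\rho_n(\beta)$ holds. It is the case $p=0$ of Lemma B.4.

**Theorem 4.5 (Exact rate).** *Let $f^*=v^{\circ\top}\phi+r$ be any decomposition in which $r$ has smoothness $\beta>s-d/2$.*

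*(a) If $\beta<s$, then $\mathcal R_n\lesssim\rho_n(\beta)$ for all bounded features.*

*(b) Suppose the features have exact smoothness $b\in(0,2s)$, $b\ne s$, and put*

$$
\bar\beta=s+|b-s|.
$$

*If $\beta<\bar\beta$, then $\mathcal R_n\lesssim\rho_n(\beta)$. If $\beta>\bar\beta$, the series $v^\dagger=\sum_j\lambda_j^{-1}\langle r,\chi_j\rangle\langle\phi,\chi_j\rangle$ converges, and*

$$
\mathcal R_n\asymp\rho_n(\bar\beta)\qquad\text{whenever }v^\circ\ne v^\dagger.
$$

Thus one extra parameter can change the exponent of the rate. The harm is greatest when the features are about as smooth as the kernel. Rougher features are removed quickly by the probe, and smoother ones are cancelled cheaply by the encoder.

The case $r=0$, $v^\circ\ne0$ shows that REFINE can also lose to its other baseline. The linear probe then has rate $1/n$, while REFINE has rate $\rho_n(\bar\beta)$.

**Corollary 4.6 (The threshold for negative transfer).** *Let $f^*\ne0$ have smoothness $\beta$. If $s-d/2<\beta<s$, REFINE attains $\rho_n(\beta)$ for all bounded features. If $\beta>s$, then for every $b\in(s,\min\{\beta,2s\})$ there is one feature, arbitrarily close to $f^*$ in supremum norm, for which $\mathcal R_n\asymp\rho_n(b)$.*

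So every nonzero target smoother than the kernel can suffer polynomial negative transfer. No adversarial choice of feature is needed for this to occur.

**Corollary 4.7 (Pretrained ReLU features).** *Let $X$ be uniform on $\mathbb S^d$, $d\ge3$, and use the neural tangent kernel of a ReLU network with at least two hidden layers. Let $\phi_i(x)=\max\{0,a_i^\top x\}$, for any pairwise nonparallel unit vectors $a_1,\dots,a_p$. For every $f^*\in C^\infty$ with $\langle\phi,K^{-1}f^*\rangle\ne0$,*

$$
\mathcal R_n^{\rm sc}\le n^{-1+o(1)},\qquad\mathcal R_n\asymp n^{-(2d-1)/(3d-1)}.
$$

The condition excludes only a proper linear subspace of targets. It holds, for example, for $f^*(x)=a_1^\top x$.

**Scope.** Our results concern gradient flow with squared loss and a zero initial encoder output. Any fixed ratio of learning rates between the branches is covered by rescaling $\phi$. The proof of Theorem 4.1 also applies if the probe starts at its least-squares value. We do not treat minibatch noise, weight decay toward the origin, or unpenalized feature learning beyond time $c/\eta$. The stopping times in Section 4.2 may depend on the distribution but not on the sample.

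# Appendices

Appendix A proves the main results, using four lemmas from Appendix B. The constants $c,C$ may change between lines.

## A Proofs of Main Results

### A.1 Proof of Theorem 4.1

Put $\delta=d^{-1/2}\log d$, so that $R=\delta\log^2d$. Let $\hat v$ be the least-squares probe and $\hat r=Y-\hat v^\top\phi$. We work on the event of Lemma B.1, with $\eta_1=C\eta$ as defined there.

Set $\tilde v=v-\hat v$ and $G=\tilde v^\top\phi+u^\top h_\vartheta$. Then $Y-g=\hat r-G$. Since $\langle\hat r,\phi\rangle_n=0$,

$$
F:=J-\tfrac12\|\hat r\|_n^2=\tfrac12\|G\|_n^2-\langle\hat r,u^\top h_\vartheta\rangle_n+\tfrac\mu2|\theta-\theta_0|^2. \tag{S.1}
$$

All estimates below hold up to the first time that $|\theta-\theta_0|=R$. Until then, the middle term of (S.1) is at most $\eta_1R^2$ in absolute value.

**Part 1: The probe converges first.** The probe obeys

$$
\dot{\tilde v}=-\langle\phi,\phi^\top\rangle_n\tilde v-\langle\phi,u^\top h_\vartheta\rangle_n .
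$$

The last term is $O(R^2)$, so $|\tilde v_t|\le Ce^{-ct}+CR^2$. Dropping the nonpositive terms $-\|u^\top h_\vartheta\|_n^2$ and $-\mu|u|^2$ gives

$$
\tfrac12\tfrac{d}{dt}|u|^2\le|u|\big\{\eta_1R+C|\tilde v|(\delta+|\vartheta-\vartheta_0|)\big\}.
$$

By (1), $\|Y-g\|_n\le\|Y\|_n\le C$. Hence the $\vartheta$-component of any subgradient of the data term has norm at most $C|u|$. The penalty can only reduce $|\vartheta-\vartheta_0|$. With $a(t)=\sup_{\tau\le t}|u_\tau|$, we obtain $|\vartheta_t-\vartheta_0|\le Ct\,a(t)$ and

$$
a(t)\le\eta_1Rt+C\int_0^t(e^{-c\tau}+R^2)\big(\delta+\tau a(\tau)\big)\,d\tau.
$$

Choose $t_1=C\log d$ with $e^{-ct_1}\le\delta$. Since $\eta\le\log^{-3}d$, we have $\eta_1R(t_1+1)\le C\delta$. Gronwall's inequality gives $a(t_1+1)\le C\delta$. Therefore

$$
\sup_{t\le t_1+1}|\theta_t-\theta_0|\le C\delta\log d=o(R),\qquad|\tilde v_{t_1}|+|u_{t_1}|\le C\delta. \tag{S.2}
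$$

**Part 2: The encoder barely moves.** Measure time by $\tau=t-t_1$, and let $B(\tau)=\sup_{t\le t_1+\tau}|\theta_t-\theta_0|$. Since $G$ is linear in $(\tilde v,u)$,

$$
\tfrac12\tfrac d{dt}(|\tilde v|^2+|u|^2)=\langle\hat r-G,G\rangle_n-\mu|u|^2\le-\|G\|_n^2+\eta_1R^2.
$$

By (S.2), $\int_0^\tau\|G\|_n^2\le C\delta^2+\eta_1R^2\tau$. As $F$ is nonincreasing, it is at most its time average, so

$$
F(\tau)\le C\delta^2/\tau+2\eta_1R^2+\tfrac\mu2B(\tau)^2. \tag{S.3}
$$

Also $F\ge-\eta_1R^2$. By (1) and Cauchy–Schwarz, the path length during $[\tau,2\tau]$ is at most

$$
\sqrt{\tau\{F(\tau)+\eta_1R^2\}}\le C\delta+CR\sqrt{(\eta_1+\mu)\tau}.
$$

Sum over dyadic intervals starting at $\tau=1$, and use (S.2) before that. This gives

$$
B(\tau)\le C\delta\log d+C\delta\log(2+\tau)+CR\sqrt{(\eta_1+\mu)\tau}.
$$

Let $\tau_0=c_0/(\eta_1+\mu)$. Since $\eta\ge d^{-k}$, we have $\log(2+\tau_0)\le C\log d$. For a small constant $c_0$ and large $d$, it follows that $B(\tau_0)\le R/2$. If $\mu<10\eta_1$, this proves the required bound on $|\theta_t-\theta_0|$ for small enough $c$.

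**Part 3: The penalty closes the trap.** Suppose $\mu\ge10\eta_1$. Then (S.3) gives

$$
F(\tau_0)\le\big(o(1)+\tfrac15+\tfrac18\big)\mu R^2.
$$

On the sphere $|\theta-\theta_0|=R$, (S.1) gives $F\ge\frac25\mu R^2$. The flow therefore never reaches that sphere.

Finally, inside the ball, (2) gives $\|u^\top h_\vartheta\|\le CR$. Hence $\|\hat g_t-f^*\|\ge\|v_t^\top\phi-f^*\|-CR\ge\|r\|-CR$. ∎

### A.2 Proof of Corollary 4.2

We work with functions of $U^\top X$. Bounded functions are dense in $L_2$, so every finite linearly independent family has a bounded dual family. Approximate $P_{\ge k}f^*$ by a bounded function, and correct its moments of degree below $k$ with such a dual family. This gives a bounded $\psi$ with $P_{<k}\psi=0$, arbitrarily close to $P_{\ge k}f^*$.

Let $r$ be the projection of $f^*$ on the span of $\psi$, and set $\phi=f^*-r$. Then $\phi$ is bounded, centered, nonzero and orthogonal to $r$, so $r$ is its residual. We can arrange

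$$
\|P_{\ge k}f^*\|^2-\varepsilon/2\le\|r\|^2\le\|P_{\ge k}f^*\|^2.
$$

In the stated range, $m=O(1)$ and $\eta=O(\sqrt{d/n})$. Theorem 4.1 applies. ∎

### A.3 Proof of Theorem 4.3

Let $\mathcal L(\theta)=\frac12\mathcal E(uh_w)$. By Lemma B.2, on any fixed bounded set the scratch flow obeys

$$
\dot\theta=-\nabla\mathcal L+\zeta,\qquad|\zeta|\le C\big(\mu+\sqrt{d\log n/n}\big)=o(1). \tag{S.4}
$$

Put $\alpha=w^\top w^*$, $\varrho=|w|^2$, $E=e^{-(\varrho+\gamma^2)/2}$ and $N=(1-e^{-2\varrho})/2$. Gaussian integration gives

$$
\mathcal L=\tfrac12\|f^*\|^2-uE\sinh\alpha+\tfrac12u^2N.
$$

**Part 1: Leaving the initial saddle.** Write $c_n(w)=\langle Y,h_w\rangle_n$ and $N_n(w)=\|h_w\|_n^2$. The flow is

$$
\dot u=c_n-u(N_n+\mu),\qquad\dot w=u\nabla c_n-\tfrac12u^2\nabla N_n-\mu(w-w_0).
$$

Initially $\varrho=1+o(1)$ and $\alpha=o(1)$. Lemma B.2 at $u=\pm1$ shows that $\nabla c_n$ and $\nabla N_n$ are uniformly close to their means. Thus, in a ball of small constant radius about $\theta_0$, we have $c\le|\nabla c_n|\le C$ and $|\nabla N_n|\le C$. In that ball,

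$$
|u|\le C|\dot w|+C\mu|w-w_0|,\qquad|c_n|\le|\dot u|+2|u|.
$$

The decrease $\Delta=J(\theta_0)-J(\theta_t)$ therefore satisfies

$$
\Delta\le uc_n-\tfrac\mu2|w-w_0|^2\le C|\dot\theta|^2+(C\mu^2-\tfrac\mu2)|w-w_0|^2\le C|\dot\theta|^2=C\dot\Delta.
$$

So $\Delta$ grows exponentially, and $|\dot\theta|\le C\frac d{dt}\sqrt\Delta$.

Given the inputs and $w_0$, the variable $c_n(w_0)$ is Gaussian with variance $\sigma^2N_n(w_0)/n$. Hence $|c_n(w_0)|\ge1/n$ with high probability, and $|\dot u|\ge1/n-C|\theta-\theta_0|$. The path thus has length at least $c/n$ by time one, which gives $\Delta(1)\ge c/n^2$.

Since $\Delta\le C$, the flow leaves the ball by time $C\log n$. At that time $\Delta\ge c$, by the bound on $|\dot\theta|$. Integrating the gradient bound of Lemma B.2 shows that the exit point lies in

$$
\mathcal S=\{\mathcal L\le\tfrac12\|f^*\|^2-c_1\}
$$

for a constant $c_1>0$.

**Part 2: The population flow converges from $\mathcal S$.** This flow preserves $\mathcal S$ and reads

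$$
\dot u=E\sinh\alpha-uN,\qquad\dot w=uE\cosh\alpha\;w^*-(uE\sinh\alpha+u^2e^{-2\varrho})\,w.
$$

On $\mathcal S$ we have $uE\sinh\alpha\ge c_1+u^2N/2$. By symmetry, assume $u,\alpha>0$. Cauchy–Schwarz gives $E\sinh\alpha\le\sqrt N$, so $u^2N\le4$. Since also $E\sinh\alpha\le e^{-(|w|-\gamma)^2/2}$, the variable $\varrho$ is bounded on $\mathcal S$. It follows that $\varrho\le C/u^2$ and $\alpha\ge c/u$.

Define $\kappa(\varrho)=(e^{2\varrho}-1)/(2\varrho)$ and $V=u^2-\int_0^\varrho\kappa$. Differentiating gives

$$
\dot V=2\kappa\,uE\sinh\alpha\;(\varrho\coth\varrho-\alpha\coth\alpha).
$$

When $u$ is large, $\varrho<\alpha$, and so $\dot V<0$. As $V-u^2$ is bounded, every trajectory is bounded.

At a critical point, $\dot w=0$ makes $w$ a positive multiple of $w^*$. Then $\dot V=0$ gives $w=w^*$, and $\dot u=0$ gives $u=1$. Every trajectory from $\mathcal S$ therefore converges to one of the points $\theta^*=\pm(1,w^*)$.

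**Part 3: Returning to the sample.** The Hessian at $\theta^*$ is the Gram matrix of $\sin(w^{*\top}x)$ and the functions $x_j\cos(w^{*\top}x)$. Rotating $w^*$ onto the first axis shows that it is bounded below uniformly in $d$. The derivatives of $\mathcal L$ are bounded on bounded sets, also uniformly in $d$. Hence $\mathcal L$ is uniformly strongly convex on a ball of constant radius about $\theta^*$.

The equations for $(u,\alpha,\varrho)$ do not involve $d$. By compactness, all population trajectories from $\mathcal S\cap\{|\theta|\le3\}$ stay uniformly bounded and enter the ball of half that radius within a constant time. By (S.4) and Gronwall's inequality, the empirical flow enters the full ball. There,

$$
\tfrac d{dt}|\theta-\theta^*|\le-c|\theta-\theta^*|+|\zeta|.
$$

A further time $C\log n$ gives the result. ∎

### A.4 Proof of Theorem 4.4

Let $Z\sim N(0,I_m/m)$, and let $\partial_\alpha$ denote the derivative in $z$ along $\alpha$. For $y=(u,\alpha)\in\mathbb R^{2m}$, define

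$$
Q(y)=\mathbb E\,\partial_\alpha u^\top\Psi(Z;\omega_0)-\tfrac12\mathbb E\big(u^\top\Psi(Z;\omega_0)\big)^2,\qquad S(y)=\pm\mathbb E\,\partial_\alpha^ku^\top\Psi(Z;\omega_0). \tag{S.5}
$$

These are homogeneous of degrees $2$ and $k+1$. Let $H$ be the Hessian of $Q$, with top eigenvalue $\lambda$ and top eigenspace $\mathcal V$. By Lemma B.3, $\lambda>0$, and we may choose the sign so that $S>0$ on $\mathcal V\setminus\{0\}$.

Take $\phi=\sqrt e\sin x_1$, so that $\mathbb E[\phi X_1]=1$. Using a bounded dual family, choose a bounded $\psi(x_1)$ orthogonal to $\phi$, with $P_{<k}\psi=0$ and $\mathbb E[\psi X_1^k]=\pm k!$, for the same sign. For a small constant $\varepsilon$, put

$$
f^*=\phi+M\psi,\qquad M=\varepsilon^{3-2k}.
$$

Then $r=M\psi$. By Theorem 4.1, it suffices to show that the scratch flow reaches risk $\|r\|^2-2$. Below, $c$, $C$ and $O(\cdot)$ do not depend on $\varepsilon$, and $o(\cdot)$ refers to $d\to\infty$ with $\varepsilon$ fixed.

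Write $W=(\alpha,B)$, where $\alpha$ is the first column, and put $\pi=(B,\omega)$. Let $\bar\theta$ have $y=0$ and $\bar\pi=((mB_0B_0^\top)^{-1/2}B_0,\omega_0)$. Put $\varrho=|\theta-\bar\theta|$, which is initially $o(1)$. With $g=u^\top h_\vartheta$, the population gain is

$$
\Gamma=\tfrac12\big(\|f^*\|^2-\mathcal E(g)\big)=\big\{\langle\phi,g\rangle-\tfrac12\|g\|^2\big\}+M\langle\psi,g\rangle.
$$

For every $\pi$, the term in braces is $O(|y|^2)$ and $\langle\psi,g\rangle=O(|y|^{k+1})$. Their Taylor expansions at $\bar\theta$ begin with $Q(y)$ and $S(y)$, and their derivatives near $\bar\theta$ are bounded uniformly in $d$. Therefore

$$
\Gamma=Q+MS+O(\varrho^3+M\varrho^{k+2}),\qquad\varrho\,\partial_\varrho\Gamma=2Q+(k+1)MS+O(\varrho^3+M\varrho^{k+2}), \tag{S.6}
$$

where $\partial_\varrho$ is the radial derivative. By Lemma B.2, $\dot\theta=\nabla\Gamma+o(d^{-1/2})$.

**Part 1: Alignment with $\mathcal V$.** While $\varrho\le\varepsilon^2$, we have $M\varrho^{k-1}\le\varepsilon$ and

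$$
\dot y=Hy+O\big((\varrho+M\varrho^{k-1})|y|\big)+o(d^{-1/2}),\qquad\dot\pi=O(|y|^2)+o(d^{-1/2}).
$$

On any fixed time interval, this gives $\sqrt d\,y_t=e^{tH}\sqrt d\,y_0+o(1)$ in probability.

Split $y=y^\parallel+y^\perp$ along $\mathcal V$. Nonzero vectors in $\mathcal V$ have $\alpha\ne0$, because $Q(u,0)\le0$. Hence $\sqrt d\,y_0^\parallel$ is almost surely nonzero, with a law independent of $d$. With probability arbitrarily close to one, at some constant time we therefore have $|y^\perp|\le\varepsilon|y^\parallel|$ and $|y^\parallel|\ge d^{-1/2}$.

From then on, $\dot y=Hy+O(\varepsilon|y|)$ as long as $|y|\ge d^{-1/2}$. On the boundary of the cone $|y^\perp|\le C_1\varepsilon|y^\parallel|$, the spectral gap below $\lambda$ gives

$$
\tfrac d{dt}\log\big(|y^\perp|/|y^\parallel|\big)\le-c+C/C_1+C\varepsilon<0
$$

for large $C_1$ and small $\varepsilon$. So the flow stays in the cone, where $|y^\parallel|$ grows at rate at least $\lambda/2$.

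The flow thus reaches $\varrho=\varepsilon^2$ within time $C\log d$, with $|\pi-\bar\pi|\le C\varrho^2+o(1)$. At that time, $Q\ge\frac\lambda2\varrho^2(1-C\varepsilon^2)$ and $MS\ge cM\varrho^{k+1}=c\varepsilon\varrho^2$. By (S.6),

$$
\Xi:=\frac{\Gamma-\lambda\varrho^2/2}{\varrho^{k+1}}\ge c_2M,
$$

with $c_2>0$ independent of $\varepsilon$.

**Part 2: The high-degree component is learned in part.** We show that $\Xi$ is almost monotone, in the spirit of the normalized-margin argument of [19]. Let $\varepsilon^2\le\varrho\le\varrho_2$, for a small constant $\varrho_2$. Since $Q\le\lambda\varrho^2/2$, (S.6) gives

$$
\partial_\varrho\Gamma\ge\lambda\varrho+(k+1)\,\Xi\,\varrho^k-C(\varrho^2+M\varrho^{k+1}). \tag{S.7}
$$

The last term is at most $C(\varepsilon+\varrho_2)M\varrho^k$. So, while $\Xi\ge c_2M/2$, we have $\partial_\varrho\Gamma\ge\lambda\varepsilon^2$.

Along the flow, $\dot\varrho=\partial_\varrho\Gamma+o(1)$ and $\dot\Gamma\ge(\partial_\varrho\Gamma)^2-o(1)$. Thus $\varrho$ increases, and $d\Gamma/d\varrho\ge\partial_\varrho\Gamma-o(1)$. Substituting (S.7),

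$$
\frac{d\Xi}{d\varrho}\ge-C(\varrho^{1-k}+M).
$$

The total decrease of $\Xi$ is at most $CM(\varepsilon+\varrho_2)<c_2M/2$.

The flow therefore reaches $\varrho_2$ in a further time independent of $d$, with $\Gamma\ge c_2M\varrho_2^{k+1}/2$. Fix $\varrho_2$, and then take $\varepsilon$ so small that this exceeds $\|\phi\|^2/2+1$. The risk at that time is $\|\phi\|^2+\|r\|^2-2\Gamma\le\|r\|^2-2$. ∎

### A.5 Proof of Theorem 4.5

Let $\Phi v=v^\top\phi$ and $A=K+\Phi\Phi^*$. The population error at time $t$ is $e^{-tA}f^*$. By Lemma B.4, it suffices to determine its decay. With $\nu=\beta/(2s)$, the smoothness of $r$ means $\|\mathbf 1_{K\le x}r\|\lesssim x^\nu$.

**Part (a).** Here $\nu<1/2$. Inversion reverses the order of positive operators, so

$$
\|e^{-tA}r\|^2\le\langle r,(I+2tA)^{-1}r\rangle\le\langle r,(I+2tK)^{-1}r\rangle\lesssim t^{-2\nu}.
$$

Also $\|e^{-tA}\Phi\|_{\rm op}^2\le\|Ae^{-2tA}\|_{\rm op}\le1/t$. This proves (a).

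**Part (b).** Put $a=b/(2s)$ and $\bar a=\max\{a,1-a\}=\bar\beta/(2s)$. If $\nu\ge1$, lower it to a value in $(\bar a,1)$. For $0<\lambda\le1$, write $K_\lambda=K+\lambda I$. The Woodbury identity gives

$$
\lambda(A+\lambda I)^{-1}f^*=\lambda K_\lambda^{-1}r+\lambda K_\lambda^{-1}\Phi\,(I+\Phi^*K_\lambda^{-1}\Phi)^{-1}(v^\circ-\Phi^*K_\lambda^{-1}r). \tag{S.8}
$$

Exact smoothness means $\|\mathbf 1_{K\le x}\Phi v\|\asymp x^a|v|$ for $x\le1$. Integrating the spectral measures by parts yields

$$
\|\lambda K_\lambda^{-1}r\|\lesssim\lambda^\nu,\qquad\|\lambda K_\lambda^{-1}\Phi v\|\asymp\lambda^a|v|,\qquad I+\Phi^*K_\lambda^{-1}\Phi\asymp\lambda^{\min\{2a-1,0\}}I.
$$

The second term of (S.8) thus has norm of order $\lambda^{\bar a}|v^\circ-\Phi^*K_\lambda^{-1}r|$. Cauchy–Schwarz on dyadic spectral intervals gives

$$
|\Phi^*K_\lambda^{-1}r|\lesssim\sum_{x=1,\frac12,\frac14,\dots}\frac{x^{a+\nu}}{x+\lambda}.
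$$

Note that $a+\bar a\ge1$. There are two cases.

- If $\nu<\bar a$, then $x^{a+\nu}\le x^{1+\nu-\bar a}$ and the sum is $O(\lambda^{\nu-\bar a})$. So (S.8) has norm $O(\lambda^\nu)$.
- If $\nu>\bar a$, the sum converges at $\lambda=0$. Hence $v^\dagger$ converges absolutely and $\Phi^*K_\lambda^{-1}r\to v^\dagger$. For $v^\circ\ne v^\dagger$, (S.8) has norm of exact order $\lambda^{\bar a}$ as $\lambda\to0$.

It remains to pass from the resolvent to the flow. Let $\kappa=\min\{\nu,\bar a\}<1$ and $N(x)=\|\mathbf 1_{A\le x}f^*\|^2$. The squared norm of (S.8) is $\int\lambda^2(x+\lambda)^{-2}dN(x)\ge N(\lambda)/4$. So $N(x)\lesssim x^{2\kappa}$, and $\|e^{-tA}f^*\|^2\lesssim t^{-2\kappa}$.

In the second case, splitting the integral at $M\lambda$ gives

$$
c\lambda^{2\kappa}\le N(M\lambda)+CM^{2\kappa-2}\lambda^{2\kappa}.
$$

A large constant $M$ shows that $N(x)\gtrsim x^{2\kappa}$ for small $x$. Hence $\|e^{-tA}f^*\|^2\ge e^{-2}N(1/t)\gtrsim t^{-2\kappa}$. ∎

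### A.6 Proofs of Corollaries 4.6 and 4.7

In both proofs we take $v^\circ=0$ and $r=f^*$.

The first claim of Corollary 4.6 is Theorem 4.5(a). For the second, let $\phi=f^*+\varepsilon\sum_jj^{-1/2-b/d}\chi_j$. The series lies in $\mathcal H$, so it is bounded. Since $b<\beta$, the feature has exact smoothness $b$. For small $\varepsilon>0$, we have $v^\dagger=\langle f^*,\phi\rangle_{\mathcal H}\ne0$, and Theorem 4.5(b) applies.

For Corollary 4.7, the kernel eigenvalue on spherical harmonics of degree $\ell$ has order $(1+\ell)^{-(d+1)}$ [20, 21]. The eigenvalue index has order $\ell^d$, so $s=(d+1)/2$.

The degree-$\ell$ component of a ReLU neuron has squared norm of order $\ell^{-4}$ for even $\ell\ge2$, and vanishes for odd $\ell\ge3$ [22, Appendix D]. By the addition formula, the correlation between these components of $\phi_i$ and $\phi_j$ is the normalized Gegenbauer polynomial at $a_i^\top a_j$. For $i\ne j$, it tends to zero as $\ell\to\infty$. The features therefore have exact smoothness $3/2$, and $\bar\beta=d-1/2$. Finally, $f^*$ has every smoothness. ∎

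## B Auxiliary Lemmas

**Lemma B.1.** *In the setting of Theorem 4.1, the following hold with high probability. First, $\langle\phi,\phi^\top\rangle_n\succeq cI$ and $|\hat v|+\|Y\|_n\le C$. Second, for all $\vartheta,\vartheta'$ within distance $R$ of $\vartheta_0$,*

$$
\|h_\vartheta-h_{\vartheta'}\|_n\le C|\vartheta-\vartheta'|,\qquad|\langle\phi,h_\vartheta^\top\rangle_n|\le C(\delta+|\vartheta-\vartheta_0|),\qquad|\langle\hat r,h_\vartheta\rangle_n|\le\eta_1R,
$$

*where $\eta_1=C\eta$.*

*Proof.* The assumption on $\eta$ gives $n\ge D\ge d$ and $\sqrt mR\to0$. By standard Gaussian matrix bounds, with high probability the sample covariance of $X$ has bounded operator norm, and

$$
|W_0|\le2,\qquad|W_0U|\le\delta,\qquad\sigma_{\min}(W_0)\ge1/(2\sqrt m).
$$

Condition on such a $W_0$. Chebyshev's inequality gives the first claim, together with $|\hat v-v^*|\le n^{-1/2}\log d$. The Lipschitz bound follows from (2).

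Let $f$ be a centered function of $U^\top X$. It is independent of $\Psi(W(I-UU^\top)X;\omega)$, so (2) gives

$$
|\langle f,h_\vartheta\rangle|\le\Lambda|WU|\,\|f\|. \tag{S.9}
$$

Apply this to $\phi$ at $\vartheta_0$, where the sampling error is at most $n^{-1/2}\log d\le\delta$ with high probability. The Lipschitz bound extends the estimate to all $\vartheta$.

For the last inequality, let $\Pi$ project onto the row space of $W$. Then $\|\Pi U\|_{\rm op}\le|WU|/\sigma_{\min}(W)\le8\sqrt mR$. Conditional expectation given $\Pi X$ acts on Hermite tensors of degree $j$ as $\Pi^{\otimes j}$. Since $h_\vartheta$ depends only on $\Pi X$,

$$
|\langle P_{\ge k}r,h_\vartheta\rangle|\le C(8\sqrt mR)^k.
$$

Together with (S.9) for $P_{<k}r$, this gives $|\langle r,h_\vartheta\rangle|\le C\eta R$.

Put $\xi=r+\epsilon$. At $\vartheta_0$, the sampling error of $\langle\xi,h_\vartheta\rangle_n$ is at most $n^{-1/2}\log d\le R\sqrt{D/n}$ with high probability. For other $\vartheta$, consider

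$$
Z_\theta=\xi\,(u/R)^\top(h_\vartheta-h_{\vartheta_0}),\qquad|u|\le R,\quad|\vartheta-\vartheta_0|\le R.
$$

By (2), its increments are products of two sub-Gaussian variables, and $\|Z_\theta-Z_{\theta'}\|_{\psi_1}\le C|\theta-\theta'|$. The index set lies in a ball of radius $2R$ in $\mathbb R^D$. Bernstein's inequality and chaining [23] bound the centered empirical process by $CR(\sqrt{D/n}+D/n)$, with probability at least $1-2e^{-D}$.

Replacing $\xi$ by $\hat r=\xi-(\hat v-v^*)^\top\phi$ adds at most $CRn^{-1/2}\log d$. ∎

The next lemma is a standard uniform bound, of the kind proved in [24].

**Lemma B.2.** *Fix the architecture $\Psi$ and a constant $C_0$. Suppose that $\Psi$ and its first two derivatives are bounded for $|\omega-\omega_0|\le1$, and that $d\log n=o(n)$. With high probability, the gradient of $\frac12\|Y-u^\top h_\vartheta\|_n^2$ is within $C\sqrt{d\log n/n}$ of its mean, uniformly over $|u|+|W|\le C_0$ and $|\omega-\omega_0|\le1$.*

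*Proof.* Consider the derivative of one sample's loss along a unit vector with $W$-component $V$. It is at most $C(1+|Y|)(1+|VX|)$ in absolute value, so it is uniformly sub-exponential. Apply Bernstein's inequality over a $1/2$-net of directions and an $n^{-3}$-net of parameters. Their product has at most $e^{Cd\log n}$ elements.

The empirical Hessian has norm at most $Cn^{-1}\sum_i(1+|Y_i|)(1+|X_i|^2)$, which is at most $n^2$ with high probability. This extends the bound from the net. ∎

**Lemma B.3.** *For the networks of Theorem 4.4 and almost every $\omega_0$, the matrix $H$ defined after (S.5) has a positive top eigenvalue, and $S$ has a constant nonzero sign on $\mathcal V\setminus\{0\}$.*

*Proof.* Let $t_j$ be the standard Gaussian mean of $\tanh^{(j)}$. The Fourier transform of $\tanh'$ is positive, so Parseval's identity shows that $t_j\ne0$ for odd $j$.

If $L=1$, then $Q=\sqrt m\,t_1u^\top\alpha-c|u|^2$. Its top eigenvalue is positive, and $\mathcal V=\{u=c'\alpha\}$ with $c'>0$. On $\mathcal V$, $S$ is a nonzero multiple of $\sum_j\alpha_j^{k+1}$, and $k+1$ is even.

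Let $L\ge2$. The coefficients of $Q$ and $S$ are real analytic in $\omega_0$, because the later layers are analytic and receive bounded inputs. Write $S(y)=\tilde S(yy^\top)$ for a homogeneous polynomial $\tilde S$, and consider

$$
\prod_i\tilde S\big(\operatorname{adj}(\lambda_i(H)I-H)\big).
$$

This product is symmetric in the eigenvalues, so it is a polynomial in those coefficients. It is nonzero exactly when all eigenvalues are simple and $S$ vanishes at no eigenvector. Moreover, $H$ has a positive eigenvalue whenever its $(u,\alpha)$ block is nonzero, since its $(\alpha,\alpha)$ block is zero.

A nonzero analytic function vanishes only on a null set, so one example suffices. Take $A_2=\tau\operatorname{diag}(1,\dots,m)$ and all later matrices equal to $I$. As $\tau\to0$,

$$
Q/\tau\to\sqrt m\,t_1\sum_jj\,u_j\alpha_j,\qquad S/\tau\to\pm m^{k/2}t_k\sum_jj\,u_j\alpha_j^k.
$$

The limiting eigenvalues are simple. Each eigenvector has $u_j=\pm\alpha_j\ne0$ for one $j$ and zeros elsewhere, so the limit of $S/\tau$ does not vanish on it. ∎

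The last lemma converts the population error into the statistical rate.

**Lemma B.4.** *In the setting of Section 4.2, let $e_t=e^{-tA}f^*$ and $\beta>s-d/2$. If $\|e_t\|\lesssim t^{-\beta/(2s)}$ as $t\to\infty$, then $\mathcal R_n\lesssim\rho_n(\beta)$. If $\|e_t\|\asymp t^{-\beta/(2s)}$, then $\mathcal R_n\asymp\rho_n(\beta)$.*

*Proof.* Let $\psi(x)\in\mathbb R^p\oplus\mathcal H$ be the joint feature map, which is bounded. Let $\Sigma=\mathbb E\,\psi\otimes\psi$, with empirical version $\hat\Sigma$. The nonzero eigenvalues of $\Sigma$ are those of $A$. By interlacing, they have order $j^{-2s/d}$.

Put $T=n^{2s/(2\beta+d)}\le n^{1-c}$. By the operator Bernstein inequality [25], the event

$$
\Omega=\big\{\tfrac12(\Sigma+I/T)\preceq\hat\Sigma+I/T\preceq2(\Sigma+I/T)\big\}
$$

fails with probability at most $CTe^{-cn/T}$. By (1), the risk at time $T$ given the inputs is $O(T)$, so $\Omega^c$ is negligible in the upper bound. Given the inputs, the risk is the sum of a squared bias and a variance.

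*Bias.* Let $\Delta_t$ be the difference between the parameters of the noiseless empirical flow and those of the population flow. Then

$$
\dot\Delta_t=-\hat\Sigma\Delta_t+\xi_t,\qquad\xi_t=\frac1n\sum_ie_t(X_i)\psi(X_i)-\mathbb E[e_t\psi],\qquad\mathbb E|\xi_t|^2\le\frac{C\|e_t\|^2}n.
$$

On $\Omega$, we have $\|\Sigma^{1/2}e^{-\tau\hat\Sigma}\|_{\rm op}\le C\tau^{-1/2}$ for $\tau\le T$. For $t\le T$, Minkowski's inequality gives

$$
\big(\mathbb E|\Sigma^{1/2}\Delta_t|^2\mathbf 1_\Omega\big)^{1/2}\le\frac C{\sqrt n}\int_0^t\frac{\|e_\tau\|}{\sqrt{t-\tau}}\,d\tau\le\frac{C\,T^{(1/2-\beta/(2s))_+}}{\sqrt n}=o\big(T^{-\beta/(2s)}\big).
$$

Since $T^{-\beta/s}=\rho_n(\beta)$, the expected squared bias at $T$ is $O(\rho_n(\beta))$. Under the two-sided assumption, it is at least $c\rho_n(\beta)$ for every $t\le T$, because $\|e_t\|\ge\|e_T\|$.

*Variance.* The variance is

$$
\frac{\sigma^2}n\operatorname{tr}\{\Sigma\,F_t(\hat\Sigma)\},\qquad F_t(x)=\frac{(1-e^{-tx})^2}x.
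$$

It is nondecreasing in $t$. Since $F_T(x)\le2/(x+1/T)$, on $\Omega$ the trace at $T$ is at most $4\operatorname{tr}\{\Sigma(\Sigma+I/T)^{-1}\}\lesssim T^{d/(2s)}$.

Conversely, on $\Omega$, at least $cT^{d/(2s)}$ eigenvalues $x$ of $\hat\Sigma$ exceed $2/T$. Each corresponding unit eigenvector $z$ satisfies $\langle z,\Sigma z\rangle\ge x/4$, so it contributes at least $(1-e^{-2})^2/4$ to the trace. The variance at $T$ therefore has order $T^{d/(2s)}/n=\rho_n(\beta)$.

Stopping at $T$ proves the upper bound. The lower bound follows from the bias for $t\le T$ and from the variance for $t\ge T$. ∎
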